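# LEARNING PROBABILISTIC CONCEPTS. A SHORT PROOF FROM TWO COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Alvarez, Benczúr, Castillo and Sarabia is given a short proof. Consider all probabilistic concepts on $\{0,1\}^t$ with prescribed sets of known, deterministic and uncertain points. Under the bounded square loss, this class is learnable from fully observed examples if and only if the number of points with unknown value is bounded by a polynomial in $t$. Sufficiency follows from one linear identity and the inequalities of Chebyshev and Markov. The argument covers multinomial and Poissonian sampling at once, returns a concept in the class, and lowers the original sample size. Necessity is proved in full, and two numerical examples are recomputed.

## 1. Introduction

Probabilistic versions of the learning model of Valiant [9] were studied by Kearns and Schapire [7] and by Alvarez, Benczúr, Castillo and Sarabia [2]. The main result of the latter paper, its Theorem 2, characterizes the learnable classes of the kind described in the abstract. Its proof uses Bernstein's inequality, three cases for a truncated estimate, an ordering of the point masses, and negative binomial or gamma waiting times. The converse is only indicated.

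The difficulty is that a relative frequency has a random denominator, which may be small or zero. The shortest standard treatment we know is that of partitioning estimates in Györfi, Kohler, Krzyżak and Walk [6, Chapter 4]. It conditions on the observed points, treats unobserved points separately, and bounds an inverse moment of the binomial distribution. Among recent works, Bressan et al. [4, Appendix A] condition on the denominator being large, and Louati [8] reduces conditional estimation under Kullback–Leibler loss to theorems on joint estimation.

In this paper we write the error of the frequency, suitably scaled, as a weighted mean of the deviations of two counts. The conditioning, the separate case and the inverse moment all disappear. Only the means and variances of the counts are needed, so one calculation serves both sampling schemes.

The rate obtained is known, and two ideas are borrowed. Our identity (6) is a symmetric form of a device from particle filtering and importance sampling, in which a bounded ratio is allowed to multiply the error of its own denominator. See Crisan and Doucet [5] and Agapiou et al. [1, Theorem 2.1]; the latter theorem, with indicator weights, is the closest earlier estimate to (7). The converse adapts the unseen-point argument of Blumer et al. [3]. No result of these papers is assumed below.

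## 2. Probabilistic concepts and learnability

A *probabilistic concept* is a function $p:\Omega\to[0,1]$, where $\Omega=\{0,1\}^t$. To generate an example, a point $x$ is drawn from an unknown distribution $m$ and is labelled $+$ with probability $p(x)$ and $-$ otherwise. As in Section 4 of [2], every coordinate of $x$ is observed, and an estimate $q$ is judged by the bounded square loss

$$L(q)=\sum_{x:\ |q(x)-p(x)|>\delta} m(x). \tag{1}$$

We say that $q$ *errs at* $x$ if $|q(x)-p(x)|>\delta$.

The prior knowledge of the learner is a *specification*: the dimension $t$, a partition $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$, and a value in $[0,1]$ for each point of $\Omega_2$. A concept *fits* the specification if it takes values in $\{0,1\}$ on $\Omega_0$, values in $(0,1)$ on $\Omega_1$, and the given values on $\Omega_2$. We put

$$U=\Omega_0\cup\Omega_1,\qquad K=|U|=|\Omega_0|+|\Omega_1|.$$

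A *general class* $\mathcal F$ is given by a collection of specifications, for instance one for each $t$. It consists of all the concepts that fit one of them.

**Definition 1.** The class $\mathcal F$ is *learnable* if there are an algorithm and a polynomial $G$ with the following property. Let $\delta,\varepsilon,\alpha\in(0,1)$ and a specification of $\mathcal F$ be given to the algorithm. For every $p$ fitting the specification and every $m$, it uses a sample of size at most $G(t,\delta^{-1},\varepsilon^{-1},\alpha^{-1})$ and returns $q\in\mathcal F$ with

$$\Pr[L(q)\le\varepsilon]\ge 1-\alpha .$$

In [2], $G$ may bound the time instead of the sample size. The proof covers this version too. Our algorithm only counts and divides, given the specification, and a lower bound on the sample size is also one on the time.

## 3. Learning algorithm

### 3.1. Multinomial and Poissonian sampling

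A *multinomial* sample of size $n$ consists of $n$ independent examples. In a *Poissonian* sample of size $n$, independent examples arrive at unit rate during a time $n$.

Let $n_x^+$ and $n_x^-$ be the numbers of positive and negative examples at $x$. In both schemes their means are

$$\mu_x^+=n\,m(x)\,p(x),\qquad \mu_x^-=n\,m(x)\,(1-p(x)).$$

Each count is binomial or Poisson, so its variance is at most its mean. Hence

$$\operatorname{Var} n_x^+ +\operatorname{Var} n_x^-\le n\,m(x). \tag{2}$$

### 3.2. The estimate

Let $f(x)=n_x^+/(n_x^++n_x^-)$, with $0/0=0$. For every $x$, observed or not,

$$0\le f(x)\le 1,\qquad (1-f(x))\,n_x^+=f(x)\,n_x^-. \tag{3}$$

The algorithm returns $f$, adjusted so as to belong to the class:

$$q(x)=\begin{cases}
p(x) & \text{if } x\in\Omega_2,\\
\delta & \text{if } x\in\Omega_1 \text{ and } f(x)=0,\\
1-\delta & \text{if } x\in\Omega_1 \text{ and } f(x)=1,\\
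f(x) & \text{otherwise.}
\end{cases} \tag{4}$$

At a point of $\Omega_0$ all labels agree, so $q$ is $0$ or $1$ there. On $\Omega_1$ we have $0<q<1$. Thus $q$ fits the specification.

The adjustment creates no error. Indeed, a number of $[0,1]$ within $\delta$ of $0$ is also within $\delta$ of $\delta$, and symmetrically at $1$. Therefore

$$q \text{ errs at } x\quad\Longrightarrow\quad x\in U \ \text{ and }\ |f(x)-p(x)|>\delta. \tag{5}$$

## 4. Learnable classes

Fix $x\in U$ with $m(x)>0$, and omit $x$ from the notation. By the definition of $\mu^\pm$ and then by (3),

$$nm\,(f-p)=f\mu^- -(1-f)\mu^+=(1-f)\,(n^+-\mu^+)+f\,(\mu^- -n^-). \tag{6}$$

For every outcome of the sample, the right-hand side is a weighted mean of $n^+-\mu^+$ and $\mu^- -n^-$. So, by (5), $q$ can err at $x$ only if one of the two counts differs from its mean by more than $\delta nm$. Chebyshev's inequality and (2) give

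$$\Pr[q \text{ errs at } x]\le\frac{\operatorname{Var}n^+ +\operatorname{Var}n^-}{(\delta nm)^2}\le\frac1{\delta^2 nm}. \tag{7}$$

In the loss (1) this point has weight $m=m(x)$, so it contributes at most $1/(\delta^2n)$ to $E[L(q)]$. Points of $\Omega_2$ and points of mass zero contribute nothing. By Markov's inequality,

$$\Pr[L(q)>\varepsilon]\le\frac{E[L(q)]}{\varepsilon}\le\frac{K}{\delta^2\varepsilon n}. \tag{8}$$

This proves the sufficiency part of the theorem, including its sample size.

**Theorem.** *Under the loss (1), with multinomial or Poissonian sampling of fully observed examples, a general class $\mathcal F$ is learnable if and only if there is a polynomial $Q$ such that $|\Omega_0|+|\Omega_1|\le Q(t)$ for all its specifications. In either scheme, the estimate (4) belongs to $\mathcal F$ and satisfies $\Pr[L(q)\le\varepsilon]\ge1-\alpha$ for every positive sample size*

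$$n\ge\frac{|\Omega_0|+|\Omega_1|}{\delta^2\varepsilon\alpha}. \tag{9}$$

*Proof of necessity.* Take $\delta=\varepsilon=\alpha=1/8$ and a specification with $K\ge1$. Suppose that an algorithm, possibly randomized, meets Definition 1 with sample size at most $n$. We may hand it a full sample of size $n$, since it can ignore what it does not need.

Let $m$ be uniform on $U$. Choose the values of $p$ on $U$ by independent fair coins, from $\{0,1\}$ on $\Omega_0$ and from $\{1/4,3/4\}$ on $\Omega_1$. Every resulting concept fits the specification.

A point $x\in U$ occurs $n/K$ times on average, so it is absent from the sample with probability at least $1-n/K$. The sampled points are independent of $p$, and when $x$ is absent the labels involve only the other coins. Given that $x$ is absent, $p(x)$ is therefore still a fair choice, independent of the output $q(x)$. Its two possible values are more than $2\delta$ apart, so $q$ errs at $x$ with conditional probability at least $1/2$.

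On the other hand, $L\le1$, so the guarantee of the algorithm gives $E[L(q)]\le\varepsilon+\alpha$ for each fixed $p$. Averaging over $x$ and $p$, we obtain

$$\frac12\Bigl(1-\frac nK\Bigr)\le E[L(q)]\le\varepsilon+\alpha=\frac14 .$$

Hence $K\le 2n$, and we can take $Q(t)=2G(t,8,8,8)$. $\square$

**Remark 1.** The sample size in formula (34) of [2] is a sum of two positive terms, the first of which is

$$\frac{8\log\bigl(2/(\gamma_1\varepsilon\alpha)\bigr)}{3\gamma_2}\cdot\frac{K}{\delta^2\varepsilon\alpha},\qquad 0<\gamma_1,\gamma_2<1 .$$

The first factor exceeds $\frac83\log2>1$. Thus (9) implies the quantitative form of the original theorem as well, for every choice of the weights $\gamma_i$. We do not claim that (9) is optimal.

**Remark 2.** The theorem also holds when the class prescribes only the parameters $|\Omega_0|$ and $|\Omega_1|$, and the learner is not told how $U$ is divided. The frequency $f$ is $0$ or $1$ at no fewer than $|\Omega_0|$ points of $U$. Let any $|\Omega_0|$ of these play the role of $\Omega_0$ in (4). The output has the prescribed parameters, and (5) is unchanged. Necessity was proved for a better-informed learner, so it remains valid.

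## 5. Numerical examples

We apply (9) to the two examples of [2], with $\varepsilon=\alpha=0.05$.

**Example 1.** The diagnostic concept has three binary symptoms, and $K=8$. For $\delta=0.02$, a sample of size $8\cdot10^6$ suffices. The size given in [2] is about $5.7\cdot10^8$.

**Example 2.** Each concept of the security system has $K=16$. For $\delta=0.0001$, a sample of size $6.4\cdot10^{11}$ suffices. The size given in [2] is about $4.0\cdot10^{13}$.

## References

[1] **Agapiou S., Papaspiliopoulos O., Sanz-Alonso D. and Stuart A.M.**, Importance Sampling: Intrinsic Dimension and Computational Cost. *Statistical Science*, **32** (3) (2017), 405–431.

[2] **Alvarez E., Benczúr A., Castillo E. and Sarabia J.M.**, The Problem of Learning Concepts. A Probabilistic View. *Annales Univ. Sci. Budapest., Sect. Comp.*, **13** (1992), 179–194.

[3] **Blumer A., Ehrenfeucht A., Haussler D. and Warmuth M.K.**, Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM*, **36** (4) (1989), 929–965.

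[4] **Bressan M., Brukhim N., Cesa-Bianchi N., Esposito E., Mansour Y., Moran S. and Thiessen M.**, Learning Conditional Averages. arXiv:2602.11920 (2026).

[5] **Crisan D. and Doucet A.**, A Survey of Convergence Results on Particle Filtering Methods for Practitioners. *IEEE Transactions on Signal Processing*, **50** (3) (2002), 736–746.

[6] **Györfi L., Kohler M., Krzyżak A. and Walk H.**, *A Distribution-Free Theory of Nonparametric Regression*, New York, Springer, 2002.

[7] **Kearns M.J. and Schapire R.E.**, Efficient Distribution-Free Learning of Probabilistic Concepts. *Journal of Computer and System Sciences*, **48** (3) (1994), 464–497.

[8] **Louati S.**, Minimax Conditional Distribution Estimation under Kullback–Leibler Loss. arXiv:2612.31097 (2026).

[9] **Valiant L.G.**, A Theory of the Learnable. *Communications of the ACM*, **27** (11) (1984), 1134–1142.
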